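# The Smoothed Running Time of Possibilistic Clustering Algorithms in Arbitrary Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

We bound the time that possibilistic clustering algorithms need to approach a fixed point. The $n$ data points have independent bounded coordinates with bounded densities, and the scale parameters are either fixed in advance or slightly randomized. For the algorithms with power-law memberships and a fixed fuzzifier $m>1$, with high probability every run stops within a polynomial times $\ln(1/\epsilon)$ iterations, at distance at most a polynomial times $\epsilon$ from an exact fixed point. Here $\epsilon$ is the stopping tolerance, and the degree of the polynomial does not depend on the dimension. For small $\epsilon$, an added restart rule reaches a strict local minimizer within the same bounds. For exponential memberships, that is, for Gaussian mean shift, the polynomial is replaced by $n^{O(\ln\ln n)}$, provided that each initial cluster has total weight at least one and the other parameters are polynomial in $n$. This order is shown to be optimal for the worst initialization.

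**Keywords:** Possibilistic clustering, mean shift, convergence, smoothed analysis

## 1 Introduction

A possibilistic clustering algorithm (PCA) describes data $X=\{x_1,\dots,x_n\}\subset\mathbb R^p$ by centers $a_1,\dots,a_c$, $1<c<n$, and by memberships $\mu_{ij}\in[0,1]$ that measure how typical $x_j$ is of cluster $i$. The approach is due to Krishnapuram and Keller [8]. Its four standard versions alternately minimize

$$J=\sum_{i=1}^c\sum_{j=1}^n\Big(\mu_{ij}^m\|x_j-a_i\|^2+\eta_i\,h(\mu_{ij})\Big)\tag{1}$$

through the updates

$$\mu_{ij}=\mu(t_{ij}),\qquad a_i=\frac{\sum_j w(t_{ij})x_j}{\sum_j w(t_{ij})},\qquad t_{ij}=\frac{\|x_j-a_i\|^2}{\eta_i},\tag{2}$$

where $w=\mu^m$. They are listed below under the names used in [17].

| Algorithm | Fuzzifier | $h(\mu)$ | $\mu(t)$ |
|---|---|---|---|
| PCA93 [8] | $m>1$ | $(1-\mu)^m$ | $(1+t^{1/(m-1)})^{-1}$ |
| PCA03 [6] | $m>1$ | $\mu^m-m\mu$ | $(1+t)^{-1/(m-1)}$ |
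| PCA96 [9] | $m=1$ | $\mu\ln\mu-\mu$ | $e^{-t}$ |
| PCA06 [15] | $m\ge1$ | $\mu^m\ln\mu^m-\mu^m$ | $e^{-t/m}$ |

In PCA06, $\eta_i=\beta/(m^2\sqrt c)$, where $\beta=\frac1n\sum_j\|x_j-\bar x\|^2$ and $\bar x$ is the mean of the data. We say that the first two algorithms have *power type* and the last two have *exponential type*.

Zhou, Cao and Yang [17] proved that PCA93, PCA96 and PCA03 converge along subsequences to a local minimizer or a saddle point, and left PCA06 open. Stronger conclusions for PCA96 appear in [7]. Each center follows a mean shift iteration [4], so the theory of that method is also relevant. Yamasaki and Tanaka [14] obtained convergence of the whole sequence from the Łojasiewicz inequality, and Gaussian mixtures are now known to have finitely many critical points (see [12] and the work of Wang cited there). The rates in [3][14] are asymptotic and depend on the unknown limit. Convergence can be sublinear, and a small step does not certify that a fixed point is near. These results therefore do not say how long a run takes to come close to a solution.

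For hard $k$-means, Arthur, Manthey and Röglin [1] answered the corresponding question by smoothed analysis [13]: on slightly random data the number of iterations is polynomial. Their argument uses finite termination, which the PCAs lack. For smooth objectives, Yomdin's quantitative Sard theorem [16] gives bounds that deteriorate exponentially with the dimension. Mei, Bai and Montanari [11] obtain quantitative nondegeneracy of empirical objectives, but assume it for the population objective. The mode-finding algorithms of [10] have running time guarantees, but they differ from the iteration (2).

This paper gives a smoothed analysis of (2) in arbitrary dimension. We assume independent bounded coordinates with bounded densities, and scales that are fixed in advance or slightly randomized.

1. For fixed $m$, PCA93 and PCA03 stop within a polynomial times $\ln(1/\epsilon)$ iterations, and they stop near an exact fixed point. This holds with high probability for all initializations at once. For small $\epsilon$, a restart rule excludes saddle points (Theorem 2).
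2. For the exponential type the same holds with $n^{O(\ln\ln n)}$ in place of the polynomial, if each initial cluster has total weight at least one and the other parameters are polynomial in $n$. The bound is polynomial if each initial cluster has weight proportional to $n$ (Theorem 2 and Corollary 1).
3. For PCA96 and the worst such initialization, the factor $n^{\Theta(\ln\ln n)}$ is necessary (Theorem 3).

Section 2 fixes the model. Section 3 proves that all approximate fixed points in the relevant region are quantitatively nondegenerate. Section 4 derives the running time, Section 5 gives the lower bound, and Section 6 concludes.

## 2 Running time of the PCAs

### 2.1 Problem description

The scales $\eta_i$ stay constant during a run, which proceeds as follows.

**Step 1** Choose centers $a_i^{(0)}\in\operatorname{conv}(X)$ and a tolerance $\epsilon\in(0,1/2]$. Compute $\mu^{(0)}$ and set $l=0$.

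**Step 2** Compute the centers $a_i^{(l+1)}$ from $\mu^{(l)}$.

**Step 3** Compute $\mu^{(l+1)}$ from these centers.

**Step 4** If $\max_{i,j}|\mu_{ij}^{(l+1)}-\mu_{ij}^{(l)}|<\epsilon$, return the $a_i^{(l+1)}$. Otherwise increase $l$ and go to Step 2.

A start from a membership matrix is included, since one center update leads into $\operatorname{conv}(X)$.

We use the bounded-density model of smoothed analysis [2], with parameters $\phi,\Delta\ge1$.

**A1.** The $np$ coordinates $x_{jk}$ are independent, lie in $[-\Delta,\Delta]$, and have densities at most $\phi$. The densities may all be different.

**A2.** Each $\eta_i$ is either a fixed number in $[1/\Delta,\Delta]$ or has the form $\omega_i\hat\eta_i(X)$. Here $\hat\eta_i$ is any measurable function with values in $[1/\Delta,\Delta]$, and $\omega_i\in[1,2]$ is independent of $X$ and has density at most $\phi$.

Arbitrary bounded data with a small Gaussian perturbation satisfy A1 after conditioning on a large cube.

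Fix a failure probability $\delta\in(0,1/3]$. For the power type put $V=1$ and call every initialization *admissible*. For the exponential type fix $V\ge1$, and call an initialization admissible if $\sum_jw(t_{ij})\ge ne^{-V}$ for all $i$. For example, centers placed at data points are admissible with $V=\ln n$. Put

$$M=np\phi\Delta/\delta,\qquad \Gamma=M\,(V\ln M)^V.\tag{3}$$

The letter $C$ denotes positive constants that depend only on $m$ and may change from one occurrence to the next. Since $\ln M\ge2$, we have $C^V\le\Gamma^C$.

Until Section 4.2 we follow one center and take $\eta=1$. With $t_j=\|x_j-a\|^2$, define

$$F(a)=\sum_j\int_{t_j}^\infty w,\qquad W(a)=\sum_jw(t_j),\qquad q_j(a)=\frac{w(t_j)}{W(a)},\qquad T(a)=\sum_jq_j(a)x_j .$$

The center moves by $a\mapsto T(a)$. Minimizing its part of (1) over the memberships gives a constant minus $F(a)$, and the minimizing memberships are unique. (For PCA06, use the variable $\mu^m$.) Thus strict local maximizers of $F$, one for each cluster, give a strict local minimizer of $J$. Since $w$ decreases, $\int_t^\infty w$ is convex in $t$, and hence

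$$F(T(a))-F(a)\ge W(a)\|T(a)-a\|^2.\tag{4}$$

Let $\Omega=\operatorname{conv}(X)$ for the power type. For the exponential type, where $F=W$, let $\Omega=\{a\in\operatorname{conv}(X):F(a)\ge ne^{-V}\}$. By (4), $T(\Omega)\subset\Omega$. On $\Omega$ we have $\Gamma^{-C}\le W\le n$ and $0\le F\le Cn$.

Put $\sigma(t)=-tw'(t)/w(t)$. For PCA93, PCA03 and the exponential type this equals, respectively,

$$\frac m{m-1}\cdot\frac{t^{1/(m-1)}}{1+t^{1/(m-1)}},\qquad\frac m{m-1}\cdot\frac t{1+t},\qquad t .$$

Let $\psi(y)=w(y\cdot y)\,y$. Its Jacobian is

$$\psi'(y)=w(\|y\|^2)\big(I-2\sigma(\|y\|^2)\hat y\hat y^{\mathsf T}\big),\qquad \hat y=y/\|y\|,\tag{5}$$

with $\psi'(0)=I$. Both $\psi$ and $\psi'$ are bounded by $C$ on $\mathbb R^p$. Finally, put

$$\Psi(a)=\sum_j\psi(x_j-a)=\tfrac12\nabla F(a)=W(a)\,(T(a)-a).$$

Then $\Psi'=W\cdot(A-I)$, where

$$A(a)=2\sum_jq_j(a)\,\sigma(t_j)\,\hat y_j\hat y_j^{\mathsf T},\qquad y_j=x_j-a.\tag{6}$$

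The matrix $A(a)$ is positive semidefinite, and it equals $T'(a)$ at a fixed point other than a data point.

### 2.2 Proof strategy

A run can be slow only where $T(a)-a$ is small and $A(a)$ has an eigenvalue close to $1$. We show that such points are unlikely to exist. A union bound over a net in $\mathbb R^p$ would cost a factor exponential in $p$. We replace it by three conditions.

C1. (Covering) The approximate fixed points lie in few patches, and on each patch $T$ contracts in all but $CV$ directions.

C2. (Transversality) At an approximate fixed point, every component of $\Psi$ responds to some single data coordinate.

C3. (Thinness) As that coordinate varies, degeneracy occurs only on a set of small length.

## 3 Nondegeneracy of approximate fixed points

### 3.1 Covering condition

On $\mathbb C^p$ we use the Hermitian norm, while $y\cdot y$ remains bilinear.

**Lemma 1** *Let $a\in\Omega$. For the power type assume $a\notin X$ and put $R_a=\operatorname{dist}(a,X)/C_0$, with $C_0=C_0(m)$ large. For the exponential type put $R_a=1/(8\sqrt V)$. There is $\Lambda=CV\ge1$ such that $\operatorname{tr}A(a)\le\Lambda$, each $\psi(x_j-a+\zeta)$ is holomorphic for $\|\zeta\|\le2R_a$, and*

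$$\sum_j\sup_{\|\zeta\|\le2R_a}\|\psi'(x_j-a+\zeta)\|\le\Lambda W(a).$$

**Proof:** For the power type, $\sigma\le m/(m-1)$ bounds the trace. The number $t'=(y_j+\zeta)\cdot(y_j+\zeta)$ equals $t_j(1+O(1/C_0))$. The formulas for $w$, with principal branches, then give $|w(t')|+|t'w'(t')|\le Cw(t_j)$, which proves the claim.

For the exponential type, the relative entropy of $q(a)$ from the uniform distribution is $\ln(n/F)-\sum_jq_jt_j$, and it is nonnegative. Hence

$$\sum_jq_jt_j\le V,\qquad \mathrm{KL}(q(a)\,\|\,\text{uniform})\le V.\tag{7}$$

In particular $\operatorname{tr}A\le2V$. Since $2\|y_j\|\|\zeta\|\le t_j/(4V)+1/4$,

$$\|\psi'(y_j+\zeta)\|\le C(1+t_j)e^{-t_j+t_j/(4V)}\le CVe^{-t_j+t_j/(2V)}.$$

By Jensen's inequality, $\sum_jq_je^{t_j/(2V)}\le(n/F)^{1/(2V)}\le\sqrt e$. □

**Lemma 2** *For the power type, let $\theta\in(0,1)$ and $R>0$. The points $a$ with $R\le\operatorname{dist}(a,X)\le2R$ and $\|T(a)-a\|\le\theta R/4$ can be divided into at most $nC(m,\theta)$ sets of diameter at most $\theta R$.*

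**Proof:** Group the points by a nearest datum. Consider one group, and translate its datum to the origin. Put $r_j=\max(\|x_j\|,R)$. Every $a$ in the group satisfies $\|a\|\le2R$ and $r_j/3\le\|x_j-a\|\le3r_j$. Since $\sigma$ is bounded, on $[r_j^2/9,9r_j^2]$ the function $w$ is within a factor $C$ of $w(r_j^2)$, and $|w'|\le Cw(r_j^2)/r_j^2$.

For $a,b$ in the group,

$$T(b)-T(a)=\frac1{W(b)}\sum_j\big(w(\|x_j-b\|^2)-w(\|x_j-a\|^2)\big)(x_j-T(a)),$$

and $\|x_j-T(a)\|\le4r_j$. Let $\pi_j$ be the probability vector proportional to $w(r_j^2)$, and let $S=\sum_j\pi_jx_jx_j^{\mathsf T}/r_j^2$. Expanding the squared distances and using the Cauchy–Schwarz inequality, we obtain

$$\|T(b)-T(a)\|\le C\|S^{1/2}(b-a)\|+C\,\big|\|b\|-\|a\|\big|.$$

Let $P$ project onto the eigenvectors of $S$ with eigenvalues above $\vartheta^2$. As $\operatorname{tr}S\le1$, its rank is at most $\vartheta^{-2}$, and $\|S^{1/2}(b-a)\|\le\|P(b-a)\|+4\vartheta R$.

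Divide the group according to the value of $(Pa,\|a\|)/R$, using cells of diameter $\vartheta$. The number of cells is bounded in terms of $\vartheta$. Within a cell, $\|T(b)-T(a)\|\le C\vartheta R\le\theta R/2$ for a suitable $\vartheta$. Hence $\|b-a\|\le\theta R$. □

For the exponential type we combine Maurey's empirical method with a change of measure.

**Lemma 3** *For the exponential type, let $\theta\in(0,1)$ and $K=\lceil200V/\theta^2\rceil$. The points $a$ with $F(a)\ge ne^{-V}$ and $\|T(a)-a\|\le K^{-1/2}$ can be divided into at most $4(eK)^{12V}$ sets of diameter at most $\theta$.*

**Proof:** We define a law $\mathbb Q$ on sequences of $K$ data points. The first point is uniform. Given the mean $b_k$ of the first $k$ points, choose $z_k$ with $z_k+T(z_k)=2b_k$, and draw the next point from $q(z_k)$. Such a $z_k$ exists by Brouwer's theorem, because $T$ is bounded and continuous.

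Fix $a$ as in the statement, and let $\mathbb P$ be the law of $K$ independent draws from $q(a)$. By (7), $\mathbb E_{\mathbb P}\|b_k-T(a)\|^2\le V/k$. For every $z$,

$$\mathrm{KL}(q(a)\|q(z))+\mathrm{KL}(q(z)\|q(a))=2(a-z)\cdot(T(a)-T(z))\le\tfrac12\|a+T(a)-z-T(z)\|^2.$$

Therefore $\mathrm{KL}(q(a)\|q(z_k))\le4\|b_k-T(a)\|^2+1/K$. The chain rule and (7) give

$$\mathrm{KL}(\mathbb P\|\mathbb Q)\le V+\sum_{k<K}\Big(\frac{4V}k+\frac1K\Big)\le6V\ln(eK).$$

Put $r=\sqrt{2V/K}\le\theta/10$. By Markov's inequality, the event $\mathcal E=\{\|b_K-a\|\le2r\}$ has $\mathbb P(\mathcal E)\ge1/2$. Since $\mathrm{KL}(\mathbb P\|\mathbb Q)\ge\mathbb P(\mathcal E)\ln(1/\mathbb Q(\mathcal E))-\ln2$, it follows that $\mathbb Q(\mathcal E)\ge\frac14(eK)^{-12V}$.

The law $\mathbb Q$ does not depend on $a$. So a family of such points with mutual distances above $4r$ has at most $4(eK)^{12V}$ members. The balls of radius $4r$ about a maximal family give the required sets. □

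### 3.2 Transversality condition

In all cases $\sigma$ is increasing, and there is a unique $r_*>0$ with $2\sigma(r_*^2)=1$. By (5), $\psi'(y)$ is singular exactly when $\|y\|=r_*$.

**Lemma 4** *Under A1 there is $\lambda=M^{-C}\le\min(1/4,r_*)$ such that, with probability at least $1-\delta/2$:*

*(a) every distance $\|x_j-x_l\|$, $j\ne l$, differs by at least $\lambda$ from $0$ and from $2r_*$;*

*(b) for the power type, $\|\Psi(x_j)\|\ge\lambda$ for every $j$.*

**Proof:** Fix $j\ne l$ and condition on all coordinates except $x_{l1}$. Write $\tau=x_{l1}-x_{j1}$ and $t=\|x_l-x_j\|^2=b+\tau^2$, where $b\ge0$ is fixed. Failure of (a) for this pair confines $\tau^2$ to two intervals of length $C\lambda$, so it has probability at most $C\phi\sqrt\lambda$.

The first coordinate of $\Psi(x_j)$ is a constant plus $f(\tau)=\tau w(t)$. Here $f'=w(t)(1-\chi)$ with $\chi=2\sigma(t)\tau^2/t$. The function $\chi$ is even and nondecreasing in $|\tau|$. Where $\chi\ge1/2$, we have $t\ge1/C$ and $\tau^2/t\ge1/C$. Since also $t\le4p\Delta^2$, at these points

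$$|\chi'|\ge4\sigma'(t)|\tau|^3/t\ge M^{-C}.$$

Thus $|1-\chi|\le\sqrt\lambda$ only on a set of length at most $M^C\sqrt\lambda$. Its complement consists of at most three intervals, and on each of them $|f'|\ge M^{-C}\sqrt\lambda$. So (b) fails at $x_j$ with probability at most $\phi M^C\sqrt\lambda$. A union bound finishes the proof. □

**Lemma 5** *There is $\kappa=M^{-C}$ such that, on the event of Lemma 4, every $a\in\Omega$ with $\|T(a)-a\|\le\kappa$ has the following properties.*

*(a) For the power type, $\operatorname{dist}(a,X)\ge\kappa$.*

*(b) For every unit vector $\xi$ there are $j,k$ with $|\xi\cdot\psi'(x_j-a)e_k|\ge\kappa W(a)$, where $e_k$ is the $k$th coordinate vector.*

**Proof:** The field $\Psi$ is $Cn$-Lipschitz, and $\|\Psi(a)\|\le n\kappa$. So (a) follows from Lemma 4(b).

For (b), let $\xi_\perp$ be the part of $\xi$ orthogonal to $y$. Since $\sigma$ increases and $\sigma'(r_*^2)>0$,

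$$\|(I-2\sigma\hat y\hat y^{\mathsf T})\xi\|^2=\|\xi_\perp\|^2+(1-2\sigma)^2(\xi\cdot\hat y)^2\ge\frac1C\min\big(1,\|y-r_*\xi\|,\|y+r_*\xi\|\big)^2.\tag{8}$$

Put $L=2\Delta\sqrt p+r_*$, and call $x_j$ heavy if $q_j(a)\ge r_*/(4nL)$. At least one point is heavy.

Suppose that every heavy point is within $\lambda/4$ of $a+r_*\xi$ or $a-r_*\xi$. By Lemma 4(a) there is then exactly one heavy point $x_j$. The other points have total weight at most $r_*/(4L)$, so $\|T(a)-x_j\|\le r_*/4$. For $\kappa\le r_*/4$ this gives $\|a-x_j\|\le r_*/2$, which contradicts $\|a-x_j\|\ge r_*-\lambda/4$.

Hence (5) and (8) give $\|\psi'(x_j-a)\xi\|\ge\lambda W/(CnL)$ for some heavy point. The matrix $\psi'$ is symmetric, so it remains to choose the largest coordinate of this vector. □

### 3.3 Thinness condition

We need a Sard lemma with explicit dependence on the number of variables. Its proof follows the ideas of [5][16].

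**Lemma 6** *Let $g(y,\tau)$ be a real polynomial of degree at most $D$ on $\mathbb R^N\times\mathbb R$, where $D,N\ge1$, and let $\alpha,\gamma>0$. The projection to the $\tau$-axis of*

$$S=\{\|(y,\tau)\|\le2,\ |g|\le\alpha,\ \|\nabla_yg\|\le\alpha,\ |\partial_\tau g|\ge\gamma\}$$

*has length at most $32N(6D)^{N+1}\alpha/\gamma$.*

**Proof:** Let $U$ be the open set on which all four factors of

$$\Pi=(9-\|(y,\tau)\|^2)(4\alpha^2-g^2)(4\alpha^2-\|\nabla_yg\|^2)\big((\partial_\tau g)^2-\gamma^2/4\big)$$

are positive. Then $\Pi$ vanishes on $\partial U$, and $\Pi\ge\pi_0$ on $S$ for some $\pi_0>0$. By Sard's theorem, $\nabla_y\Pi:\mathbb R^{N+1}\to\mathbb R^N$ has a regular value $b$ with $\|b\|<\pi_0/6$. So $\mathcal C=U\cap\{\nabla_y\Pi=b\}$ is a smooth curve.

If a slice $\tau=\text{const}$ meets $S$, then $\Pi-b\cdot y$ has an interior maximum on that slice of $U$. Hence the projection of $\mathcal C$ contains the projection of $S$.

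Let $f$ be $g$ or a coordinate $y_k$. For a regular value $s$ of $f|_{\mathcal C}$, the points of $\mathcal C$ with $f=s$ are nondegenerate solutions of $N+1$ polynomial equations of degree at most $6D$. By Bézout's theorem there are at most $B=(6D)^{N+1}$ of them. Integration over $s$ gives $\int_{\mathcal C}|dg|\le4\alpha B$ and $\int_{\mathcal C}|dy_k|\le6B$. Since $\partial_\tau g\,d\tau=dg-\nabla_yg\cdot dy$,

$$\frac\gamma2\int_{\mathcal C}|d\tau|\le4\alpha B+12N\alpha B.\qquad\square$$

Now fix $j,k$ and all data coordinates except $s=x_{jk}\in[-\Delta,\Delta]$. Let $\kappa$ be as in Lemma 5, and let $0<\rho<1$. Call $(a,s)$ *bad* if, for the data determined by $s$, we have $a\in\Omega$ and some unit vector $\xi$ satisfies

$$\|T(a)-a\|\le\rho,\qquad\|(A(a)-I)\xi\|\le\rho,\qquad|\xi\cdot\psi'(x_j-a)e_k|\ge\kappa W(a).\tag{9}$$

For the power type we also require $\operatorname{dist}(a,X)\ge\kappa$.

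**Lemma 7** *The values $s$ that occur in bad pairs form a set of length at most $\Gamma^C\rho\,(\ln(\Gamma/\rho))^{CV}$.*

**Proof:** We may assume $\rho\le\Gamma^{-C}$ for a large $C$, since otherwise the bound is trivial.

*Patches.* Give a bad pair $(a_0,s_0)$ the radius $r=R_{a_0}/(32\Lambda)$, which lies between $\Gamma^{-C}$ and $\Gamma^C$. We claim that at most $\Gamma^C$ balls, centered at bad pairs and having the corresponding radii $r/8$, cover all bad pairs.

Divide $[-\Delta,\Delta]$ into intervals of a sufficiently small length $\ell=\Gamma^{-C}$. In a bad pair, replace $s$ by the midpoint of its interval. This changes $\Psi(a)$, $F(a)$ and $\operatorname{dist}(a,X)$ by at most $C\ell$. For the midpoint data we therefore have $\|T(a)-a\|\le\Gamma^C(\rho+\ell)$, with a constant that does not depend on the choice of $\ell$.

For the power type, apply Lemma 2 with a small constant $\theta$ to the $C\ln M$ dyadic values of $R$ between $\kappa/2$ and $2\Delta\sqrt p$. For the exponential type, apply Lemma 3 with $V+1$ in place of $V$ and with $\theta=r/16=1/(CV^{3/2})$. In both cases the bad pairs fall into at most $\Gamma^C$ classes, each of diameter at most $r/8$ for the radius $r$ of any of its members. This proves the claim.

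*Reduction to few variables.* We perform a Lyapunov–Schmidt reduction on one patch. Write $\Psi(a;s)$ to show the dependence on $s$, let $W_0$ be the value of $W$ at $(a_0,s_0)$, and put

$$\Phi(z,\tau)=\frac{\Psi(a_0+rz;\,s_0+r\tau)}{rW_0},\qquad G(z,\tau)=z+\Phi(z,\tau).$$

By Lemma 1, $\Phi$ is holomorphic and $\|\Phi'\|\le2\Lambda$ on the complex ball of radius $32\Lambda$. The Schwarz lemma gives $\|\Phi'-\Phi'(0)\|\le1/8$ on the unit ball. By Cauchy's estimate, $\Phi'$ is then $1$-Lipschitz on the ball of radius $3/4$.

We have $G'(0)=(A(a_0),b)$ with $b=\partial_\tau\Phi(0)$. Let $E$ be spanned by $b$ and the eigenvectors of $A(a_0)$ with eigenvalues above $1/8$. Then $\dim E\le8\Lambda+1$. Let $Q$ be the orthogonal projection onto $E^\perp$. On the unit ball $\|QG'\|\le1/4$, and also $\|G(0)\|\le\rho/r\le1/4$.

Let $u$ lie in the complexification of $E$, with $\|(u,\tau)\|<1/2$. The map $v\mapsto QG(u+v,\tau)$ is then a contraction of the ball of radius $1/2$ in the complexification of $E^\perp$. Its fixed point $v(u,\tau)$ is holomorphic, is real at real points, and satisfies $\|v'\|\le1/3$. The function

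$$H(u,\tau)=\Phi(u+v(u,\tau),\tau)$$

satisfies $QH=0$ and $\|H\|\le3\Lambda$.

*Transfer of (9).* Take a bad pair in the patch, with coordinates $(z,\tau)$ and vector $\xi$. By (9),

$$\|\Phi\|\le\Gamma^C\rho,\qquad\|\partial_z\Phi\,\xi\|\le\Gamma^C\rho,\qquad|\xi\cdot\partial_\tau\Phi|\ge\Gamma^{-C}\tag{10}$$

at $(z,\tau)$. Put $u=z-Qz$. The contraction property gives $\|Qz-v(u,\tau)\|\le\frac43\|\Phi(z,\tau)\|$. So (10) also holds at $(u+v(u,\tau),\tau)$, with other constants.

Define $g(u,\zeta,\tau)=\zeta\cdot H(u,\tau)$ for $\zeta\in E$. At $\zeta=\xi-Q\xi$ it equals $\xi\cdot H$, because $QH=0$. Since $\partial_z\Phi$ is symmetric, at this point

$$\nabla_\zeta g=H,\qquad\nabla_ug=(I+\partial_uv)^{\mathsf T}\partial_z\Phi\,\xi,\qquad\partial_\tau g=\xi\cdot\partial_\tau\Phi+\partial_\tau v\cdot\partial_z\Phi\,\xi .$$

Hence $|g|$ and $\|\nabla_{u,\zeta}g\|$ are at most $\Gamma^C\rho$, while $|\partial_\tau g|\ge\Gamma^{-C}$.

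On $\|(u,\tau)\|\le1/8$, the Taylor polynomial of $H$ of degree $D$ approximates $H$ and $H'$ within $24\Lambda2^{-D}$. For $D=\lceil C\ln(\Gamma/\rho)\rceil$, the inequalities for $g$ therefore survive when $H$ is replaced by this polynomial. Apply Lemma 6 with $y=(u,\zeta)$ and $N=2\dim E\le CV$, and sum over the patches. □

### 3.4 Nondegeneracy theorem

The three conditions now combine into a statement about all of $\Omega$.

**Theorem 1** *Assume A1 and $\eta=1$. There is $\rho=\Gamma^{-C}$ such that the following holds with probability at least $1-\delta$. If $a\in\Omega$ and $\|T(a)-a\|\le\rho$, then $A(a)$ has no eigenvalue in $[1-\rho,1+\rho]$. For the power type, such a point also satisfies $\operatorname{dist}(a,X)\ge\rho$.*

**Proof:** Let $\rho\le\kappa$. On the event of Lemma 4, Lemma 5 gives the distance bound. It also shows that a point violating the eigenvalue bound makes $(a,x_{jk})$ bad for some $j,k$. Condition on the other coordinates and use Lemma 7. The total failure probability is at most

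$$\delta/2+np\phi\,\Gamma^C\rho\,(\ln(\Gamma/\rho))^{CV}.$$

Take $\rho=\Gamma^{-B}$. Since $\ln\Gamma\le(V\ln M)^2$ and $2^V\le\Gamma$, the second term is at most $\Gamma^{C+C\ln(B+1)-B}$. This is below $\delta/2$ for a large constant $B$. □

## 4 Convergence of the four PCAs

### 4.1 Counting the steps

**Lemma 8** *Suppose that the conclusion of Theorem 1 holds. There is $r_2=\Gamma^{-C}$ with the following properties.*

*(a) Every orbit $a_{l+1}=T(a_l)$ in $\Omega$ converges to a fixed point. For $0<\epsilon\le1/2$, at most $\Gamma^C\ln(1/\epsilon)$ of its steps have length $\epsilon$ or more.*

*(b) Every $a\in\Omega$ is within $\Gamma^C\|T(a)-a\|$ of a fixed point $a^*$.*

*(c) Let $a\in\Omega$ and $\|T(a)-a\|\le r_2$. If all eigenvalues of $A(a)$ are below $1$, then $a^*$ can be taken to be a strict local maximizer of $F$. Otherwise a leading unit eigenvector $\xi$ satisfies $\max_\pm F(a\pm r\xi)\ge F(a)+\Gamma^{-C}r^2$ for $0<r\le r_2$.*

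**Proof:** Let $a\in\Omega$ and $\|T(a)-a\|\le\rho$. On a ball of radius $\Gamma^{-C}$ about $a$, we have $W\ge\Gamma^{-C}$, and the derivatives of $\Psi$, $W$ and $T$ of order at most two are bounded by $\Gamma^C$. For PCA93 this uses the distance bound of Theorem 1. Moreover,

$$T'(a)=A(a)-(T(a)-a)\nabla W(a)^{\mathsf T}/W(a).$$

So there is $r_1=\Gamma^{-C}\le\rho$ such that $\|T(a)-a\|\le r_1$ implies

$$\|T'(b)-A(a)\|\le\rho/8,\qquad\|\nabla^2F(b)-\nabla^2F(a)\|\le\rho W(a)\qquad(\|b-a\|\le r_1).\tag{11}$$

Put $r_2=\rho r_1/16$, and call $a\in\Omega$ slow if $\|T(a)-a\|\le r_2$. For slow $a$, the map $b\mapsto b+(I-A(a))^{-1}(T(b)-b)$ is $\frac18$-Lipschitz on the ball in (11). Hence $T$ has exactly one fixed point $a^*$ in that ball, and

$$\|a^*-a\|\le2\|T(a)-a\|/\rho\le r_1/8 .$$

Since $\nabla^2F(a)=2W(a)(A(a)-I)$, part (c) follows from (11) and Taylor's formula.

By (4), an orbit has at most $\Gamma^C$ points that are not slow. So it has at most $\Gamma^C$ maximal blocks of consecutive slow points. By uniqueness, consecutive slow points have the same $a^*$. Thus a block stays within $r_1/4$ of its first point $a$. Within the block, the steps $d_l=a_{l+1}-a_l$ satisfy

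$$\|d_{l+1}-A(a)d_l\|\le\rho\|d_l\|/8 .$$

Let $s_l$ and $u_l$ be the norms of the components of $d_l$ for the eigenvalues below and above $1$, respectively. Then

$$s_{l+1}\le(1-\rho)s_l+\tfrac\rho4\max(s_l,u_l),\qquad u_{l+1}\ge(1+\rho)u_l-\tfrac\rho4\max(s_l,u_l).$$

As long as $s_l>u_l$, we have $s_{l+1}\le(1-3\rho/4)s_l$. Once $u_l\ge s_l$, this inequality persists and $u_{l+1}\ge(1+3\rho/4)u_l$. All steps in the block have length at most $1$. Hence at most $C\rho^{-1}\ln(1/\epsilon)$ of them have length $\epsilon$ or more.

The last block is infinite, so its steps cannot grow geometrically. They decay geometrically or vanish, which proves (a).

Part (b) has been shown for slow points. For any other point, use the limit of its orbit and $\operatorname{diam}\Omega\le2\Delta\sqrt p$. □

### 4.2 Convergence theorem

The *restart version* of a PCA adds one rule, stated for each cluster in units where $\eta_i=1$. When Step 4 stops the run, compute $A(a_i)$ for each $i$. If some $A(a_i)$ has an eigenvalue above $1$, let $\xi$ be a leading unit eigenvector. Among the points $a_i\pm2^{-k}\xi$ with $0\le k\le\log_2(1/\epsilon)$, select the one with the largest $F$. Replace $a_i$ by its image under $T$ and resume.

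**Theorem 2** *(Convergence Theorem) Consider any of the four PCAs under A1 and A2, with $\Gamma$ given by (3). With probability at least $1-\delta$, the following hold for all admissible initializations and all $\epsilon\in(0,1/2]$.*

*(1) Without the stopping rule, the whole sequence converges to a fixed point.*

*(2) Step 4 stops the run within $\Gamma^C\ln(1/\epsilon)$ iterations. The returned centers are within $\Gamma^C\epsilon$ of the centers of a fixed point.*

*(3) If $\epsilon\le\Gamma^{-C}$, the restart version ends within $\Gamma^C\ln(1/\epsilon)$ iterations in total. The returned centers are within $\Gamma^C\epsilon$ of the centers of a strict local minimizer of $J$.*

*For PCA93 and PCA03, $\Gamma^C$ is bounded by a polynomial in $n,p,\phi,\Delta,1/\delta$ whose degree depends only on $m$. For the exponential type with $V=\ln n$ and $M=n^{O(1)}$, it is $n^{O(\ln\ln n)}$.*

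**Proof:** For a fixed $\eta\in[1/\Delta,2\Delta]$, divide the data by $\sqrt\eta$ and apply Theorem 1 with failure probability $\delta'=\delta/(2c\phi\Delta^2)$. This replaces $\Gamma$ by at most $\Gamma^C$.

If $\eta_i=\omega_i\hat\eta_i(X)$, its conditional density given $X$ is at most $\phi\Delta$. By Fubini's theorem, the conclusion of Theorem 1 fails at $\eta_i$ with probability at most $2\phi\Delta^2\delta'$. Thus, with probability at least $1-\delta$, Lemma 8 applies to every cluster. This gives (1).

The function $y\mapsto\mu(\|y\|^2)$ is Hölder continuous, with constants depending only on $m$. So an iteration that does not stop the run moves some scaled center by at least $(\epsilon/C)^C$. Summing Lemma 8(a) over the clusters bounds the number of such iterations.

A returned center $a$ satisfies $\sum_j(\mu_j^{(l)})^m(x_j-a)=0$. Hence

$$\Psi(a)=\sum_j\big((\mu_j^{(l+1)})^m-(\mu_j^{(l)})^m\big)(x_j-a),\qquad\|T(a)-a\|\le\Gamma^C\epsilon.\tag{12}$$

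Lemma 8(b) now gives (2).

If $\epsilon\le\Gamma^{-C}$, then (12) makes every returned center slow, and some permitted step $2^{-k}$ lies in $[r_2/2,r_2]$. By Lemma 8(c), each restart raises the function $F$ of one cluster by at least $\Gamma^{-C}$. These functions never decrease and are bounded by $Cn$. So there are at most $\Gamma^C$ restarts, and Lemma 8(c) identifies the final result. □

The usual initialization from a preliminary partition keeps $V$ bounded, as long as no part is very small.

**Corollary 1** *Assume A1. Let each $a_i^{(0)}$ be the mean of the data with weights $v_{ij}\in[0,1]$, where $\sum_jv_{ij}\ge\alpha n$. Then the conclusions of Theorem 2 hold with a polynomial in $M$ in place of $\Gamma^C$ in each of the following cases.*

*(a) PCA96 with $\eta_i=\omega_i\hat\eta_i$ as in A2, where $\hat\eta_i=K\sum_jv_{ij}\|x_j-a_i^{(0)}\|^2/\sum_jv_{ij}$ is the rule of [8], and $\alpha,K$ are fixed.*

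*(b) PCA06 with $m$ drawn independently of $X$ from a density at most $\phi$ on $[m_0,\sqrt2m_0]$, where $\alpha$, $c$ and $m_0\ge1$ are fixed.*

**Proof:** In case (a), Jensen's inequality gives $\sum_je^{-t_{ij}}\ge\sum_jv_{ij}e^{-t_{ij}}\ge\alpha ne^{-1/K}$. So $V$ can be taken constant.

In case (b), $\|a_i^{(0)}-\bar x\|^2\le\beta/\alpha$. By Jensen's inequality we may take $V=2m_0^2\sqrt c\,(1+1/\alpha)$. The factor $\omega=2m_0^2/m^2$ lies in $[1,2]$ and has density at most $C\phi$. Also $(x_{11}-x_{21})^2/(2n)\le\beta\le p\Delta^2$. So A2 holds outside an event of probability $\delta/2$, after a polynomial increase of $\phi$ and $\Delta$. Apply Theorem 2 with $\delta/2$. For the exponential type, $m$ enters its proof only through Lipschitz constants, which are uniform on the given interval. □

## 5 A matching lower bound for PCA96

In this section $\eta=1$, all constants are absolute, and $d$ is large. We construct data with superpolynomially many degenerate fixed points. A perturbation separates their bifurcation thresholds, but there are so many that one remains extremely close.

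### 5.1 Many maximizers

**Lemma 9** *There are $N=2^{\Theta(d)}$ points $Y=\{y_j\}$ in the ball of radius $C\sqrt d$ in $\mathbb R^d$ such that $F_Y(a)=\sum_je^{-\|y_j-a\|^2}$ has at least $L=\lfloor\sqrt d\rfloor^d$ local maximizers $a_h$ with the following properties. Their mutual distances are at least $1/\sqrt d$, and $F_Y(a_h)\ge2^d$ and $\nabla^2F_Y(a_h)\preceq-I$.*

**Proof:** Put $k=\lfloor\sqrt d\rfloor$ and $\gamma=e^{-k^2/4}\ge e^{-d/4}$. The convolution of $P(x)=\prod_i(1+\cos kx_i)$ with $\pi^{-d/2}e^{-\|x\|^2}$ is

$$\Theta_0(a)=\prod_i(1+\gamma\cos ka_i).$$

At the $L$ points of $(2\pi/k)\{0,\dots,k-1\}^d$ we have $\Theta_0\ge1$, $\nabla\Theta_0=0$ and $\nabla^2\Theta_0\preceq-\gamma I$. Third derivatives are bounded by $d^C$. So $\nabla^2\Theta_0\preceq-\frac\gamma2I$ within distance $e^{-d/2}$ of these points.

Restrict $P$ to a ball $B$ of radius $C\sqrt d$ about the origin. Since $P\le2^d$, for large $C$ this changes the convolution and its first two derivatives by at most $e^{-2d}$ on $\|a\|\le7\sqrt d$. Moreover, $Z=\int_BP\le C^d$.

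Draw $N$ independent points with density $P/Z$ on $B$. In the reproducing kernel Hilbert space of $e^{-\|x-y\|^2}$ we have $\mathbb E\|F_Y-\mathbb EF_Y\|^2\le N$. This norm bounds values and directional derivatives of order at most two, up to an absolute constant.

Take $N=\lceil C^d\rceil$ with $C$ large, and put $N_0=N\pi^{d/2}/Z$, so that $N_0\ge e^d$. For some sample, $F_Y/N_0$ is then within $2e^{-2d}$ of $\Theta_0$ on $\|a\|\le7\sqrt d$, together with its first two derivatives. On each of the small balls above, its Hessian is at most $-\frac\gamma4I$, and its gradient at the center is smaller than $\gamma e^{-d/2}/8$. Each ball therefore contains an interior maximizer with the stated properties. □

### 5.2 Lower bound theorem

**Theorem 3** *There are constants $c_0,C>0$ and, for infinitely many $n$, data distributions satisfying A1 with $p\le C\ln n$ and $\phi,\Delta\le n^C$, for which the following holds with probability at least $1/2$. PCA96 with all $\eta_i=1$ has an initialization, depending on the data and admissible for $V=\ln n$, from which it performs at least*

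$$n^{c_0\ln\ln n}\ln(1/\epsilon)$$

*iterations for all sufficiently small $\epsilon$.*

**Proof:** *A degenerate point on the line.* By the intermediate value theorem, there is $u\in(0,1/\sqrt2)$ with $u^2e^{-u^2+1/(4u^2)}=1$. Consider the three points $u,-1/(2u),-1/(2u)$, and put

$$f(b)=e^{-(b-u)^2}+2e^{-(b+1/(2u))^2}.$$

Their normalized weights at $b=0$ have mean $0$, second moment $1/2$ and third moment $(u-1/(2u))/2<0$. Hence $f'(0)=f''(0)=0$ and $f'''(0)<0$.

Take the product of $Y$ with these three points. It has $3N$ points in $\mathbb R^{d+1}$, and $F(a,b)=F_Y(a)f(b)$. Add a perturbation vector $\zeta$ whose coordinates are independent and uniform on $[-\nu,\nu]$. Here $\nu=N^{-B}$ for a large constant $B$. Put $\theta=1/L$, so that $\theta=N^{-\Theta(\ln\ln N)}$.

*Thresholds.* The derivatives of $F$ in $(a,b,\zeta)$ of order at most five are bounded by $N^C$. For $|b|,\|\zeta\|\le N^{-C}$, the implicit function theorem gives a unique maximizer in $a$ near $a_h$. Let $g_h(b,\zeta)$ be the maximum value. Its derivatives of order at most four are bounded by $N^C$, and $g_h(b,0)=F_Y(a_h)f(b)$.

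On a smaller neighborhood of size $N^{-C}$ we have $\partial_b^3g_h\le-1$. So $\partial_bg_h$ has a unique maximum in $b$ near $0$. Call its position $b_h(\zeta)$ and its value $\lambda_h(\zeta)$. Then $\lambda_h(0)=0$, and the first two derivatives of $\lambda_h$ are bounded by $N^C$.

Since $\nabla_a\partial_bF=0$ at $(a_h,0,0)$, we have $\nabla\lambda_h(0)=\nabla_\zeta\partial_bF(a_h,0,0)$. The entry for the last coordinate of the datum $(y_j,u)$ is

$$2(1-2u^2)e^{-u^2}F_Y(a_h)\,q_j(a_h),\tag{13}$$

where $q(a_h)$ denotes the normalized weights on $Y$.

Let $\mathcal E_h$ be the event $\theta/2\le\lambda_h\le\theta$. On this event, $\partial_bg_h$ has a zero to the right of $b_h$. Its distance from $b_h$, and the value of $-\partial_b^2g_h$ there, both lie between $N^{-C}\sqrt\theta$ and $N^C\sqrt\theta$. The number $\partial_b^2g_h$ is the Schur complement of the block $\nabla_a^2F\preceq-I/2$. So $F$ has a strict local maximizer at which $F\ge2$ and

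$$-N^C\sqrt\theta\le\lambda_{\max}(\nabla^2F)\le-N^{-C}\sqrt\theta.\tag{14}$$

By interlacing, all other eigenvalues are at most $-1/2$.

*One event.* Let $\ell_1$ be an entry of $\nabla\lambda_h(0)$ of largest modulus, and let $\zeta_1$ be the corresponding coordinate. By (13), $|\ell_1|\ge N^{-C}$. The other coordinates contribute to $\nabla\lambda_h(0)\cdot\zeta$ a symmetric unimodal variable with variance at most $3N(d+1)\ell_1^2\nu^2$. With probability at least $N^{-C}$, this contribution is at most $|\ell_1|\nu/4$ in modulus. For large $B$, the quadratic remainder is also at most $|\ell_1|\nu/4$.

In that case $\lambda_h$ runs through all of $[\theta/2,\theta]$ as $\zeta_1$ varies, because $\theta$ is smaller than every fixed power of $1/N$. Throughout the cube, $|\partial\lambda_h/\partial\zeta_1|$ lies between $N^{-C}$ and $N^C$. Therefore

$$N^{-C}\theta/\nu\le\Pr(\mathcal E_h)\le N^C\theta/\nu.\tag{15}$$

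*Two events.* For $h\ne h'$, the probability vectors $q=q(a_h)$ and $q'=q(a_{h'})$ have means $a_h$ and $a_{h'}$. These are separated, so $|q_j-q_j'|\ge N^{-C}$ for some $j$. Since $q_j-q'_j=\sum_k(q_jq'_k-q_kq'_j)$, one of these minors has modulus at least $N^{-C}$.

By (13), there are two coordinates in which the Jacobian of $(\lambda_h,\lambda_{h'})$ at $0$ has least singular value at least $N^{-C}$. For large $B$, the Jacobian varies over the cube by less than half of this value. The map is then injective on every slice in these two coordinates, and

$$\Pr(\mathcal E_h\cap\mathcal E_{h'})\le N^C\theta^2/\nu^2.\tag{16}$$

As $L\theta=1$, (15), (16) and the Cauchy–Schwarz inequality give

$$\Pr\Big(\bigcup_h\mathcal E_h\Big)\ge\frac{\big(\sum_h\Pr(\mathcal E_h)\big)^2}{\sum_{h,h'}\Pr(\mathcal E_h\cap\mathcal E_{h'})}\ge N^{-C}.$$

*Amplification.* Place $N^C$ independently perturbed copies along a line, with spacing $N$. With probability at least $1/2$, one copy has a maximizer satisfying (14). Near it, the other copies change $F$ and its first three derivatives by at most $e^{-N}$. This is smaller than every fixed power of $\theta$, so the maximizer and its eigenvalue bounds persist, up to constant factors.

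The full data set has $n=N^{\Theta(1)}$ points. It has a fixed point $a^*$ with $F(a^*)>1$, at which the largest eigenvalue $\lambda_*$ of $T'=I+\nabla^2F/(2F)$ is simple and satisfies

$$0<1-\lambda_*\le n^{-2c_0\ln\ln n}$$

for some constant $c_0>0$.

*The slow run.* Near $a^*$, consider the cone in which the component of $a-a^*$ along the leading eigenvector is at least as large as the rest. Since $\lambda_*$ is simple and $T'(a^*)$ is positive semidefinite, this cone is invariant near $a^*$. In it, each step multiplies the leading component by $\lambda_*+o(1)$.

Start all centers at one point of such an orbit, different from $a^*$ and lying in $\operatorname{conv}(X)$. Then $\|a_l-a^*\|^{1/l}\to\lambda_*$. By (12) and the nondegeneracy of $a^*$, Step 4 can stop the run only when $\|a_l-a^*\|$ is at most a data-dependent constant times $\epsilon$. As $\epsilon\to0$, this requires at least $(1-o(1))\ln(1/\epsilon)/\ln(1/\lambda_*)$ iterations. □

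## 6 Conclusion

Under A1 and A2, the running time of a PCA is governed by the trace of the matrix (6), which limits the number of directions in which the center update can fail to contract. For power-law memberships the trace is at most $2m/(m-1)$, and the running time is polynomial in every dimension. For exponential memberships and clusters of weight at least one, it is at most $2\ln n$, and the resulting factor $n^{\Theta(\ln\ln n)}$ is attained by PCA96.

The exponents in our bounds have not been optimized. Two questions remain open. The first is whether the iteration without restarts, from a random initialization, reaches a local minimizer in polynomial smoothed time. The second is whether Theorem 3 persists when the initialization is chosen before the data are perturbed.
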